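\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\FA}{\mathrm{FA}}
\newcommand{\MD}{\mathrm{MD}}
\newcommand{\IE}{\mathrm{IE}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Second-Order Bounds for Detection-Limited Joint Detection and Decoding on Binary-Input and Equal-Energy AWGN Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A receiver on a slotted asynchronous link must detect and decode packets under separate limits $\epsilon_\FA$, $\epsilon_\MD$ and $\epsilon_\IE$ on false alarms, missed detections and inclusive errors. We study the largest code size when $\epsilon_\MD<\epsilon_\IE$ are fixed and $\epsilon_\FA$ decays exponentially in the packet energy, so that the rate is limited to a fixed fraction in $(0,1)$ of capacity. On the binary-input AWGN channel, we improve the achievability bound of Oberm\"uller et al.\ for decoder-aided detection (DAD) by a factor exponential in the square root of the energy, and we prove a converse for all codes and receivers. The two bounds have the same second-order term when the SNR tends to zero. If $\epsilon_\MD+\epsilon_\IE\le1$, they also agree at every fixed SNR for sufficiently small rates. For other fixed SNRs and rates, the binary second-order term is bounded but not determined. For real inputs of equal energy, we determine it throughout the regime, and DAD attains it. We also give a closed-form converse that holds at every blocklength.
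\end{abstract}

\section{Introduction}

When packets are short and sporadic, noticing a packet can cost as much as decoding it. Joint detection and decoding (JDD) reduces this cost by using the whole packet for both tasks. A simple instance is decoder-aided detection (DAD), which accepts the decoder output if its correlation with the received vector is large enough.

The information-theoretic model of strong asynchronism is due to \cite{tcw}. Error exponents for its slotted version are studied in \cite{wang,wm14}. The optimal receiver for a given code is found in \cite{wm14}, and DAD appears in \cite{wm17}. Second-order expansions are known for unslotted discrete channels with a single error constraint \cite{pol13,li}. Recently, Mulgund \cite{mulgund} showed that the regular simplex maximizes the probability of correct identification at a given false alarm level. That result concerns at most $n+1$ signals in dimension $n$ and has no separate constraint on missed detection.

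The closest works are those of Lancho, \"Ostman and Durisi \cite{lancho} and of Oberm\"uller, Clausius, R\"ubenacke and ten Brink \cite{ocrb}, which impose all three constraints at finite blocklength. Let $E$ be the packet energy divided by the noise variance, let $L=\ln(1/\epsilon_\FA)$, and write the code size as
\begin{equation}\label{eq:form}
\ln M=E/2-L-a\sqrt E+o(\sqrt E).
\end{equation}
When detection limits the rate on the binary-input additive white Gaussian noise (BI-AWGN) channel, the DAD bound \cite[Th.~2]{ocrb} achieves $a=Q^{-1}(\epsilon_\MD)$. The converse of \cite{lancho}, evaluated with the idle output distribution, gives $a\ge Q^{-1}(\epsilon_\IE)$. A converse on the rate of DAD and bounds for the optimal receiver are posed as open problems in \cite{ocrb}.

We show that neither coefficient is optimal. Apart from the first item, the following contributions assume fixed $\epsilon_\MD<\epsilon_\IE$ and the detection-limited regime of Section~\ref{sec:regime}.
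\begin{itemize}
\item We extend the blocklength converse \cite[Th.~1]{ocrb} to a closed-form, nonasymptotic bound that grows with $M$ (Theorem~\ref{thm:length}).
\item We prove a second-order converse for all equal-energy codes and all receivers. Its coefficient is strictly larger than $Q^{-1}(\epsilon_\IE)$ (Theorem~\ref{thm:conv}).
\item We prove that binary codes with DAD achieve a coefficient strictly smaller than $Q^{-1}(\epsilon_\MD)$ (Theorem~\ref{thm:ach}).
\item We determine the optimal coefficient, and show that DAD attains it, in three cases (Theorem~\ref{thm:exact}): binary inputs with vanishing signal-to-noise ratio (SNR); binary inputs with fixed SNR, small rate and $\epsilon_\MD+\epsilon_\IE\le1$; and real equal-energy inputs with any fixed SNR.
\end{itemize}

\paragraph*{Notation}
Vectors are bold, $\ip{\cdot}{\cdot}$ is the inner product, and $x^\pm=\max\{\pm x,0\}$. The standard normal density, distribution function and tail are $\varphi$, $\Phi$ and $Q$. We abbreviate $q_\FA=Q^{-1}(\epsilon_\FA)$, and likewise $q_\MD$ and $q_\IE$. The symbols $o_P$ and $O_P$ denote orders in probability.

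\section{Preliminaries}

\subsection{System Model and Error Rates}
A slot has $n$ channel uses with noise variance $\sigma^2$. We divide all signals by $\sigma$ and put $\rho_n=1/\sigma^2$ and $E=n\rho_n$. A \emph{binary} code has codewords $\x_1,\dots,\x_M\in\{\pm\sqrt{\rho_n}\}^n$. An \emph{equal-energy} code has codewords in $\R^n$ with $\|\x_m\|^2=E$. Every binary code is an equal-energy code.

An active transmitter sends $\X=\x_W$, with $W$ uniform, and the receiver observes $\Y=\X+\Z$, where $\Z\sim\mathcal N(\mathbf 0,I_n)$. In an idle slot, it observes $\Z$. The receiver outputs either a message or ``idle''. The false alarm rate $P_\FA$ is the probability of outputting a message in an idle slot. In an active slot, the missed detection rate $P_\MD$ is the probability of outputting ``idle'', and the inclusive error rate $P_\IE$ is the probability of outputting anything other than $W$. We require
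\begin{equation}\label{eq:req}
P_\FA\le\epsilon_\FA=e^{-L},\qquad P_\MD\le\epsilon_\MD,\qquad P_\IE\le\epsilon_\IE,
\end{equation}
with all three limits in $(0,1)$. Throughout,
\[
G=\frac{\ip{\X}{\Z}}{\sqrt E}\sim\mathcal N(0,1),\qquad
T(\y)=\ln\sum_{m=1}^M e^{\ip{\x_m}{\y}-E/2}.
\]
The likelihood ratio of an active slot to an idle slot is $e^{T}/M$.

\subsection{Decoder-aided Detection and Known Bounds}
DAD outputs a maximum likelihood (ML) message if $\max_m\ip{\x_m}{\y}\ge\gamma$, and ``idle'' otherwise. As in \cite{ocrb}, the union bound gives
\begin{equation}\label{eq:ub}
P_\FA\le M\,Q(\gamma/\sqrt E).
\end{equation}
The code size guaranteed by \cite[Th.~2]{ocrb} is at most $\epsilon_\FA/Q(\sqrt E-q_\MD)$, which has the form \eqref{eq:form} with $a=q_\MD$.

In the other direction, every equal-energy code and receiver satisfy
\begin{equation}\label{eq:meta}
P_\FA/M\ge Q\big(\sqrt E-Q^{-1}(P_\IE)\big).
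\end{equation}
Indeed, the receiver outputs $W$ with probability $1-P_\IE$ when it observes $\X+\Z$, and with probability $P_\FA/M$ when it observes $\Z$. The Neyman--Pearson lemma then gives \eqref{eq:meta}. This is the meta-converse \cite{ppv,lancho} with the idle output distribution. It has the form \eqref{eq:form} with $a=q_\IE$.

\subsection{The Detection-Limited Regime}\label{sec:regime}
For the asymptotic results, we fix $0<\epsilon_\MD<\epsilon_\IE<1$ and let $n\to\infty$ with
\begin{equation}\label{eq:regime}
\rho_n\to\rho\in[0,\infty),\qquad E\to\infty,\qquad 1-2L/E\to\theta\in(0,1).
\end{equation}
The rate in \eqref{eq:form} is then $(\theta+o(1))\rho_n/2$ nats per channel use. Let $S_\rho\sim\mathcal N(\rho,\rho)$ and $\imath_\rho=S_\rho-\ln\cosh S_\rho$, so that $C(\rho)=\Ex\,\imath_\rho$ is the BI-AWGN capacity. The regime is \emph{detection-limited} if the rate is below capacity. For binary codes this means
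\[
\theta<\theta_{\rm b}\triangleq 2C(\rho)/\rho\qquad(\theta_{\rm b}\triangleq1\text{ if }\rho=0).
\]
For equal-energy codes with $\rho>0$ it means $\theta\rho<\ln(1+\rho)$.

\section{Bounds for Joint Detection and Decoding}

\subsection{Converse Bound on the Blocklength for a Given Code Size}

\begin{thm}\label{thm:length}
Suppose that an equal-energy code of size $M$ meets \eqref{eq:req} with some receiver. Let $P_{\rm ML}\le\epsilon_\IE$ be its error rate under synchronous ML decoding. Then, for every $\epsilon\in[\epsilon_\MD,1-P_{\rm ML})$,
\begin{equation}\label{eq:length}
\frac{\sqrt n}{\sigma}\ge Q^{-1}\!\left(\frac{Q\big(q_\FA+q_\MD-Q^{-1}(\epsilon)\big)}{M}\right)+Q^{-1}(\epsilon+P_{\rm ML}).
\end{equation}
\end{thm}

\begin{IEEEproof}
Ehrhard's inequality \cite{ehrhard} states that $A\mapsto\Phi^{-1}(\Pr\{\Z\in A\})$ is concave under Minkowski convex combinations of convex sets. As in \cite{pv}, we apply it to the sublevel sets of a convex function, here $T$. It shows that $t\mapsto\Phi^{-1}(\Pr\{T(\Z)\le t\})$ is concave on $(\inf T,\infty)$. Since $T$ is analytic and unbounded above, $T(\Z)$ has no atoms, and this map is an increasing bijection onto $\R$. Its inverse $\psi$ is convex.

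The statistic $\psi^{-1}(T(\y))$ is standard normal in an idle slot and has density $p=e^{\psi}\varphi/M$ in an active slot. Comparing it with $u$ is a Neyman--Pearson test with false alarm rate $Q(u)$. Write its missed detection rate as $\int_{-\infty}^u p=\Phi(z(u))$.

We claim that $z'(u)\le1$, which is a one-dimensional case of Caffarelli's contraction theorem \cite{caffarelli}. For a direct proof, take a supporting line of $\psi$ at $u$. It gives constants $b,c$ with $p(x)\ge c\,\varphi(x-u+b)$ for all $x$, and equality at $x=u$. Hence, with $z=z(u)$,
\[
p(u)=c\varphi(b),\qquad \Phi(z)\ge c\,\Phi(b),\qquad Q(z)\ge c\,Q(b).
\]
If $b\ge z$, then $p(u)\le\Phi(z)\varphi(b)/\Phi(b)\le\varphi(z)$, because $\varphi/\Phi$ decreases. If $b<z$, then $p(u)\le Q(z)\varphi(b)/Q(b)\le\varphi(z)$, because $\varphi/Q$ increases. Thus $z'(u)=p(u)/\varphi(z)\le1$.

By \eqref{eq:req}, the threshold with missed detection rate $\epsilon_\MD$ is at least $q_\FA$. By the claim, the threshold $u$ with missed detection rate $\epsilon$ is at least $q_\FA+q_\MD-Q^{-1}(\epsilon)$. This test, followed by ML decoding, has $P_\FA=Q(u)$ and $P_\IE\le\epsilon+P_{\rm ML}$. Applying \eqref{eq:meta} to it gives \eqref{eq:length}.
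\end{IEEEproof}

For $M=1$ we have $P_{\rm ML}=0$, and \eqref{eq:length} becomes $\sqrt n/\sigma\ge q_\FA+q_\MD$. This is \cite[Th.~1]{ocrb}.

\subsection{The Second-Order Coefficient}
Both second-order bounds are values of one function. For $\mu>0$ and $\nu>\mu^2$, let $(G,V)$ be a centered Gaussian pair with
\[
\operatorname{Var}G=1,\qquad\operatorname{Cov}(G,V)=\mu,\qquad\operatorname{Var}V=\nu.
\]
For $a\in\R$ and $v\in[-\infty,\infty]$, put
\[
f_\MD(a,v)=\Pr\{G+(v-V)^+<-a\},\qquad f_{\rm C}(a,v)=\Pr\{G\ge-a,\ V\ge v\}.
\]
Define $a^*(\mu,\nu)$ as the least $a$ for which some distribution $\pi$ on $[-\infty,\infty]$ satisfies
\begin{equation}\label{eq:prog}
\int f_\MD(a,v)\,\pi(dv)\le\epsilon_\MD,\qquad\int f_{\rm C}(a,v)\,\pi(dv)\ge1-\epsilon_\IE.
\end{equation}
The minimum exists because the integrands are continuous, the set of distributions is compact, and $f_{\rm C}\le\Phi(a)$ forces $a\ge q_\IE$.

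Here $v-V$ models the lead of the best wrong codeword over the transmitted one. A positive lead causes a decoding error, but it also helps the detector. Let
\[
\epsilon_0=\frac{\epsilon_\MD}{1-\epsilon_\IE+\epsilon_\MD},\qquad q_0=Q^{-1}(\epsilon_0).
\]

\begin{lem}\label{lem:a}
The value $a^*=a^*(\mu,\nu)$ has the following properties.
\begin{enumerate}
\item[(i)] $q_\IE<a^*\le q_0<q_\MD$.
\item[(ii)] For every $a>a^*$, some finitely supported $\pi$ on $\R$ satisfies both inequalities in \eqref{eq:prog} strictly.
\item[(iii)] If $\mu\le\epsilon_0\le1/2$, then $a^*=q_0$.
\item[(iv)] $\Pr\{G<-a^*,\ V\ge-\sqrt\nu\,q_\IE\}\le\epsilon_\MD$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
(i) At $a=q_\IE$, the second constraint forces all mass to $-\infty$. The first integral then equals $\epsilon_\IE>\epsilon_\MD$. At $a=q_0$, mass $\epsilon_\IE-\epsilon_\MD$ at $+\infty$ and the rest at $-\infty$ give equality in both constraints.

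(ii) For $v<\infty$, the function $f_\MD$ strictly decreases in $a$ and $f_{\rm C}$ strictly increases. A feasible $\pi$ is not concentrated at $+\infty$. So a $\pi$ that is feasible at $a^*$ is strictly feasible at $a$, and by continuity it can be discretized.

(iii) Write
\begin{equation}\label{eq:rep}
V=\mu(G-sG'),\qquad s^2=\nu/\mu^2-1,
\end{equation}
with $G'$ an independent standard normal variable. Then $v-V=\mu(\Gamma-G)$, where $\Gamma=v/\mu+sG'$ is independent of $G$. Take $a=q_0\ge0$ and $v<\infty$, and condition on $\Gamma$. With $x=(\Gamma+q_0)^+$ and $\kappa=\mu/(1-\mu)\le1$, the events defining $f_\MD$ and $f_{\rm C}$ have probabilities $Q(q_0+\kappa x)$ and $Q(x-q_0)$.

The function $\lambda=\varphi/Q$ is increasing and log-concave, since $1/\lambda(t)=\int_0^\infty e^{-ty-y^2/2}dy$. Also, $\mu\le\epsilon_0$ gives $\kappa\lambda(q_0)\le\lambda(-q_0)$. Therefore
\[
\kappa\lambda(q_0+\kappa x)\le\lambda(-q_0)\frac{\lambda(q_0+x)}{\lambda(q_0)}\le\lambda(x-q_0),
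\]
so $Q(q_0+\kappa x)/Q(x-q_0)$ is nondecreasing in $x$. Its value at $x=0$ is $\epsilon_\MD/(1-\epsilon_\IE)$. Hence $f_\MD(q_0,v)\ge f_{\rm C}(q_0,v)\,\epsilon_\MD/(1-\epsilon_\IE)$ for all $v$. No $\pi$ is then strictly feasible at $q_0$, and (ii) gives $a^*\ge q_0$.

(iv) We have $f_\MD(a,v)\ge\Pr\{G<-a,V\ge v\}$. The right side is an increasing convex function of $p=\Pr\{V\ge v\}$, because its derivative $\Pr\{G<-a\mid V=v\}$ increases with $p$. By \eqref{eq:prog}, the mean of $p$ under $\pi$ is at least $1-\epsilon_\IE$. Jensen's inequality gives the claim.
\end{IEEEproof}

\subsection{Second-Order Converse Bound for All Receivers}
Define
\[
\mu_{\rm e}=\frac{1-e^{-\theta\rho}}{\rho},\qquad\nu_{\rm e}=\frac{1-e^{-2\theta\rho}}{2\rho},
\]
with $\mu_{\rm e}=\nu_{\rm e}=\theta$ if $\rho=0$. Let $r=\mu_{\rm e}/\sqrt{\nu_{\rm e}}$ be the correlation coefficient. We have $r^2\le\theta<1$, since $r^2=(2/\rho)\tanh(\theta\rho/2)$ for $\rho>0$.

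\begin{thm}\label{thm:conv}
In the regime \eqref{eq:regime}, every sequence of equal-energy codes and receivers that meets \eqref{eq:req} satisfies
\[
\ln M\le E/2-L-a^*(\mu_{\rm e},\nu_{\rm e})\sqrt E+o(\sqrt E).
\]
In particular, this holds for binary codes, with DAD or with the optimal receiver.
\end{thm}

A code would gain most if its decoding errors occurred exactly when $G$ is small. The proof shows that the value of $G$ at which decoding starts to fail always has an independent Gaussian component, whose variance is fixed by the rate.

Steps 1 and 2 use known tools: the continuous-time posterior of \cite{duncan,eldan}, an overlap estimate of the kind used in Bayesian inference \cite{barbier}, and a pathwise form of the single-crossing property of the minimum mean-square error \cite{guo}. Steps 3 and 4 produce the Gaussian component.

\begin{IEEEproof}
Write $\ln M=E/2-L-a_n\sqrt E$, and abbreviate $\mu=\mu_{\rm e}$ and $\nu=\nu_{\rm e}$. By \eqref{eq:meta}, $a_n$ is bounded below. It suffices to show $a\ge a^*(\mu,\nu)$ whenever $a_n\to a\in\R$ along a subsequence. Along it, $2\ln M/E\to\theta$.

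Let $\Y_t=t\X+\B_t$ for $0\le t\le1$, where $\B$ is a standard Brownian motion independent of $W$ and $\B_1=\Z$. Let $\mathcal F_t=\sigma(\Y_s:s\le t)$. Since the energies are equal, the posterior of the message given $\mathcal F_t$ is $p_t(m)\propto e^{\ip{\x_m}{\Y_t}}$. The posterior mean and covariance of $\X$ are thus
\[
\hat\X_t=\nabla T(\Y_t),\qquad\Sigma_t=\nabla^2T(\Y_t).
\]
Note that $\|\nabla T\|\le\sqrt E$ and that $\nabla T$ is Lipschitz. Put
\[
H(\y)=T(\y)-\ip{\X}{\y}+E/2\ge0,\qquad h(u)=E^{-1/2}H(\Y+u\X/\sqrt E).
\]
Then $H(\Y)=-\ln p_1(W)$ and $\nabla H=\nabla T-\X$. In particular, $h$ is convex and nonincreasing.

\emph{Step 1: Orthogonality.} For fixed $t\in(0,1]$ and any $\mathcal F_t$-measurable $\mathbf b$ with $\|\mathbf b\|=O_P(\sqrt E)$, we claim that
\begin{equation}\label{eq:orth}
\ip{\X-\hat\X_t}{\mathbf b}=o_P(E).
\end{equation}
Since $\Ex[\X\X^{\mathrm T}\mid\mathcal F_t]\succeq\Sigma_t$, Gaussian integration by parts gives
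\[
t\,\Ex\operatorname{tr}\Sigma_t^2\le t\,\Ex[\X^{\mathrm T}\Sigma_t\X]=\Ex\big[\ip{\X}{\B_t}\ip{\X}{\hat\X_t}\big]\le\sqrt t\,E^{3/2}.
\]
If $\|\mathbf b\|\le\sqrt E$, it follows that
\[
\Ex\ip{\X-\hat\X_t}{\mathbf b}^2=\Ex[\mathbf b^{\mathrm T}\Sigma_t\mathbf b]\le E\,(\Ex\operatorname{tr}\Sigma_t^2)^{1/2}\le t^{-1/4}E^{7/4}.
\]
Truncation and scaling give \eqref{eq:orth} in general.

\emph{Step 2: The rate limits the estimation error.} Define
\[
e(t)=\frac{\|\X-\hat\X_t\|^2}{E}\in[0,4],\qquad e_*(t)=\frac1{1/\mu-\rho(1-t)},\qquad w_0(t)=\frac{r^2}{e_*(t)}.
\]
The weight $w_0$ is positive and nondecreasing. Using $\nu=\mu(1-\rho\mu/2)$, integration over $[0,1]$ gives $\int e_*=\theta$, $\int w_0=1$ and $\int w_0^2e_*=r^2$. We claim that
\begin{equation}\label{eq:profile}
-h'(0)\le\mu+o_P(1),\qquad\int_0^1w_0^2\,e\,dt\le r^2+o_P(1).
\end{equation}

It\^o's formula gives
\[
\ln p_1(W)=-\ln M+\int_0^1\ip{\X-\hat\X_t}{d\B_t}+\frac E2\int_0^1e\,dt.
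\]
The left side is nonpositive, and the stochastic integral has variance at most $4E$. Put $\xi=e-e_*$ and $A_\pm=\int_0^1\xi^\pm dt$. We conclude that
\begin{equation}\label{eq:area}
A_+\le A_-+o_P(1).
\end{equation}

Fix $0<s<t\le1$ and put $\tau=t-s$. For a bounded random scalar $c$, let
\[
\mathbf b=\hat\X_s+c(\Y_t-\Y_s-\tau\hat\X_s),\qquad\text{so that}\quad\X-\mathbf b=(1-c\tau)(\X-\hat\X_s)-c(\B_t-\B_s).
\]
Suppose that $\rho>0$. Applying \eqref{eq:orth} separately to $\hat\X_t$, $\hat\X_s$ and $\Y_t-\Y_s$ gives $\ip{\X-\hat\X_t}{\hat\X_t-\mathbf b}=o_P(E)$, even if $c$ depends on $\X$. The increment $\B_t-\B_s$ is independent of $\X-\hat\X_s$. Hence
\[
e(t)\le\|\X-\mathbf b\|^2/E+o_P(1)=(1-c\tau)^2e(s)+c^2\tau/\rho+o_P(1).
\]
The choice $c=\rho e(s)/(1+\rho\tau e(s))$ yields
\[
e(t)\le F(e(s))+o_P(1),\qquad F(x)=x/(1+\rho\tau x).
\]
For $\rho=0$, the same inequality follows with $c=0$. The map $F$ is increasing and $1$-Lipschitz on $[0,\infty)$, and $e_*(t)=F(e_*(s))$. Therefore
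\begin{equation}\label{eq:cross}
\xi(t)^+\le\xi(s)^++o_P(1),\qquad\text{and so}\quad\xi(s)^-\xi(t)^+=o_P(1).
\end{equation}
Since $\xi$ is bounded, these relations may be integrated over $s$ and $t$.

Taking $t=1$ in \eqref{eq:cross} and using \eqref{eq:area} gives $\xi(1)^+\le A_-+o_P(1)$ and $A_-\xi(1)^+=o_P(1)$. Thus $\xi(1)^+=o_P(1)$. By \eqref{eq:orth}, $-h'(0)=\ip{\X}{\X-\hat\X_1}/E=e(1)+o_P(1)$. Since $e_*(1)=\mu$, the first part of \eqref{eq:profile} follows.

For the second part, let $J=\int w_0^2\xi$. We have
\[
A_-\!\int w_0^2\xi^+-A_+\!\int w_0^2\xi^-=\iint\big(w_0(t)^2-w_0(s)^2\big)\xi(t)^+\xi(s)^-\,ds\,dt\le o_P(1),
\]
because the integrand is nonpositive for $s\ge t$ and \eqref{eq:cross} applies for $s<t$. With \eqref{eq:area}, this gives $A_-J\le o_P(1)$. Also $J\le w_0(1)^2A_-+o_P(1)$. Hence $J^+=o_P(1)$, as required.

\emph{Step 3: Shifts along the posterior mean have no effect.} Fix $\delta\in(0,1)$ and a bounded deterministic weight $w\ge0$ that is supported on $[0,1-\delta]$ and has integral one. Let $\bar\X=\int_0^1w\hat\X_t\,dt$, so that $\|\bar\X\|\le\sqrt E$. For fixed $u,\beta\in\R$, we claim that
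\begin{equation}\label{eq:inv}
E^{-1/2}H\big(\Y+(u\X+\beta\bar\X)/\sqrt E\big)=h(u)+o_P(1).
\end{equation}
The left side minus $h(u)$ equals
\[
\int_0^\beta\frac1E\big\langle\nabla T\big(\Y+(u\X+c\bar\X)/\sqrt E\big)-\X,\ \bar\X\big\rangle\,dc.
\]
The integrand is bounded by $2$, so it suffices to show that it is $o_P(1)$ for each $c$. Set
\[
\Y'_t=\Y_t+\frac1{\sqrt E}\int_0^t\Big(c\,w(s)\hat\X_s+\frac u\delta\,1\{s>1-\delta\}\X\Big)ds,
\]
so that $\Y'_1=\Y+(u\X+c\bar\X)/\sqrt E$. The added drift is adapted to the filtration of $(W,\B)$, and its norm is bounded uniformly in $n$. By Girsanov's theorem, there is a probability $\Pr'$ under which $(W,\Y')$ has the original law of $(W,\Y)$. Moreover, $d\Pr/d\Pr'$ is bounded in $L^2(\Pr')$ uniformly in $n$.

On $[0,1-\delta]$, the original path solves
\[
\Y_t=\Y'_t-\frac c{\sqrt E}\int_0^tw(s)\nabla T(\Y_s)\,ds.
\]
This equation does not involve $\X$, and its solution is unique because $\nabla T$ is Lipschitz. Thus $\bar\X$ is a measurable function of the path $\Y'$ alone. Step~1, applied under $\Pr'$, shows that $\ip{\X-\nabla T(\Y'_1)}{\bar\X}/E\to0$ in probability. By the Cauchy--Schwarz inequality, the same holds under $\Pr$. This proves \eqref{eq:inv}.

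\emph{Step 4: The decoding threshold has a Gaussian component.} Fix $\eta>0$, and let $\zeta$ be independent and uniform on $[\eta,2\eta]$. Define the decoding margin
\[
D_n=\sup\{d\in\R:h(-d)\le\zeta\}\in[-\infty,\infty].
\]
Then $D_n\ge d$ exactly when $h(-d)\le\zeta$. The threshold $\Gamma_n=G-D_n$ depends only on $W$, $\zeta$ and the part of $\Z$ orthogonal to $\X$. It is therefore independent of $G$. Along a further subsequence, $(G,\Gamma_n)$ converges in law to an independent pair $(G,\Gamma)$ with $\Gamma\in[-\infty,\infty]$. We claim that
\begin{equation}\label{eq:comp}
\Gamma\overset{\rm law}=\Gamma_0+\sqrt{r^{-2}-1}\;G'
\end{equation}
for some $\Gamma_0\in[-\infty,\infty]$ and an independent standard normal $G'$.

Fix $\bar r>r$. Restrict $w_0$ to $[0,1-\delta]$ and normalize it to obtain $w$. For small enough $\delta$, \eqref{eq:profile} shows that the uniformly bounded variable $\Omega=\int_0^1w^2e\,dt$ is at most $\bar r^2+o_P(1)$. With another independent standard normal variable $G''$, put
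\[
N_n=\frac1{\sqrt E}\int_0^1w\,\ip{\X-\hat\X_t}{d\B_t}+\sqrt{(\bar r^2-\Omega)^+}\,G'',\qquad
\Lambda_n=e^{\beta N_n-\beta^2\max\{\Omega,\bar r^2\}/2}.
\]
For each $\beta\in\R$, the variable $\Lambda_n$ has mean one and is bounded in $L^2$ uniformly in $n$. Let $\Pr^\beta$ be the probability with density $\Lambda_n$. Integrating out $G''$ and applying Girsanov's theorem shows that, with
\[
\tilde\Y=\Y-\beta(\X-\bar\X)/\sqrt E,
\]
the triple $(W,\zeta,\tilde\Y)$ has under $\Pr^\beta$ the original law of $(W,\zeta,\Y)$. By \eqref{eq:inv}, for each $d\in\R$,
\[
E^{-1/2}H\big(\tilde\Y+(\beta-d)\X/\sqrt E\big)=h(-d)+o_P(1).
\]
The $L^2$ bound makes this valid under $\Pr^\beta$ as well. Under $\Pr^\beta$, the level $\zeta$ is still independent of $(W,\B)$ and has a bounded density. Comparing both sides with $\zeta$ therefore gives
\begin{equation}\label{eq:tilt}
\Ex[\Lambda_n1\{D_n\ge d\}]=\Pr\{h(\beta-d)\le\zeta\}+o(1)=\Pr\{D_n+\beta\ge d\}+o(1).
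\end{equation}

Since $N_n$ is bounded in $L^2$, the pair $(N_n,D_n)$ has a subsequential limit $(N,D)$ in law, where $D$ has the law of $G-\Gamma$. The $\Lambda_n$ are uniformly integrable, so \eqref{eq:tilt} gives
\[
\Ex\big[e^{\beta N-\beta^2\bar r^2/2}1\{D\ge d\}\big]=\Pr\{D+\beta\ge d\}
\]
for each $\beta$ and all but countably many $d$. Hence the two measures agree on $\R$. With $\chi(u)=\Ex[e^{iuD};|D|<\infty]$, their Fourier transforms give
\[
\Ex[e^{\beta N+iuD};|D|<\infty]=e^{\beta^2\bar r^2/2+iu\beta}\chi(u).
\]
The variable $N$ has all exponential moments, so both sides are entire in $\beta$. Setting $\beta=-iu/\bar r^2$ gives
\[
e^{u^2/(2\bar r^2)}\chi(u)=\Ex[e^{iu(D-N/\bar r^2)};|D|<\infty].
\]
The right side is the Fourier transform of a finite positive measure, and $\chi$ does not depend on $\bar r$. Letting $\bar r\downarrow r$, L\'evy's continuity theorem shows that $e^{u^2/(2r^2)}\chi(u)$ is also such a transform. On the other hand, $\chi(u)=e^{-u^2/2}\Ex[e^{-iu\Gamma};|\Gamma|<\infty]$. So the law of $\Gamma$ on $\R$ is the convolution of a positive measure with $\mathcal N(0,r^{-2}-1)$. Giving $\Gamma_0$ the same masses at $\pm\infty$ as $\Gamma$ proves \eqref{eq:comp}.

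\emph{Step 5: The error rates.} We have $T(\Y)=E/2+\sqrt E\,(G+h(0))$. So $G+h(0)<-a_n-\eta$ exactly when the likelihood ratio $e^{T(\Y)}/M$ is below $e^{L-\eta\sqrt E}$. Since $P_\FA\le e^{-L}$, a change of measure gives
\[
\Pr\{\text{a message is output},\ G+h(0)<-a_n-\eta\}\le e^{-\eta\sqrt E}.
\]
Likewise, $h(0)>\eta$ means $p_1(W)<e^{-\eta\sqrt E}$. Conditioning on $\Y$ and the receiver output gives
\[
\Pr\{W\text{ is output},\ h(0)>\eta\}\le e^{-\eta\sqrt E}.
\]
Now $h(0)\le\eta$ implies $G\ge\Gamma_n$. If $\Gamma_n<\infty$, convexity gives $h(0)\le2\eta+\hat\mu_n(\Gamma_n-G)^+$, where $\hat\mu_n=\max\{\mu,-h'(0)\}$. Consequently,
\begin{align*}
P_\MD&\ge\Pr\{\Gamma_n<\infty,\ G+\hat\mu_n(\Gamma_n-G)^+<-a_n-3\eta\}-o(1),\\
1-P_\IE&\le\Pr\{G\ge\Gamma_n,\ G\ge-a_n-3\eta\}+o(1).
\end{align*}
By \eqref{eq:profile}, $\hat\mu_n\to\mu$ in probability. The first condition is open and the second is closed, so the portmanteau theorem gives
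\[
\epsilon_\MD\ge\Pr\{G+\mu(\Gamma-G)^+<-a-3\eta\},\qquad1-\epsilon_\IE\le\Pr\{G\ge\Gamma,\ G\ge-a-3\eta\}.
\]
By \eqref{eq:comp} and \eqref{eq:rep}, we may write $\mu(\Gamma-G)=\mu\Gamma_0-V$, with $\Gamma_0$ independent of $(G,V)$. Thus the law of $\mu\Gamma_0$ satisfies \eqref{eq:prog} at $a+3\eta$. Letting $\eta\downarrow0$ gives $a\ge a^*(\mu,\nu)$.
\end{IEEEproof}

\subsection{Second-Order Achievability Bound for Decoder-aided Detection}
Define
\[
\mu_{\rm b}=\frac{\theta\operatorname{Cov}(S_\rho,\imath_\rho)}{2C(\rho)},\qquad\nu_{\rm b}=\frac{\theta\operatorname{Var}\imath_\rho}{2C(\rho)}.
\]
As $\rho\to0$, the covariance, the variance and $2C(\rho)$ are all $\rho+o(\rho)$. We therefore set $\mu_{\rm b}=\nu_{\rm b}=\theta$ at $\rho=0$. The Cauchy--Schwarz inequality gives $\mu_{\rm b}^2/\nu_{\rm b}\le\theta/\theta_{\rm b}$.

\begin{thm}\label{thm:ach}
In the regime \eqref{eq:regime} with $\theta<\theta_{\rm b}$, there are deterministic binary codes that meet \eqref{eq:req} under DAD and have
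\[
\ln M\ge E/2-L-a^*(\mu_{\rm b},\nu_{\rm b})\sqrt E+o(\sqrt E).
\]
In the regime \eqref{eq:regime} with $\rho>0$ and $\theta\rho<\ln(1+\rho)$, the same holds for equal-energy codes with $a^*(\mu_{\rm e},\nu_{\rm e})$.
\end{thm}

The code is a union of clusters, each with its own preamble and a payload that operates near capacity. Offset codebooks are used to protect a special message in \cite{nazer}. Giving up some messages to benefit the others is a device known from power control \cite{yang}.

\begin{IEEEproof}
Fix $a$ larger than the claimed coefficient, and take $\pi$ from Lemma~\ref{lem:a}(ii). Use $K=\lceil E\rceil$ clusters of
\[
M_0=\big\lfloor e^{E/2-L-a\sqrt E}/K\big\rfloor
\]
codewords each, and the threshold $\gamma=E-a\sqrt E$. For large $n$, \eqref{eq:ub} gives $P_\FA\le Me^{-(\sqrt E-a)^2/2}\le e^{-L}$ for every such code.

The clusters are generated independently, each with its own parameter $v$ drawn from $\pi$. Let $\Delta$ be the maximum of $\ip{\x_m-\X}{\Y}$ over the other messages $m$ in the cluster of $W$. We construct the clusters so that, over the random code and the noise:
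\begin{enumerate}
\item[(A)] Given $v$, the pair $(G,\Delta/\sqrt E)$ converges in law to $(G,v-V)$.
\item[(B)] With probability tending to one, every codeword of every other cluster has correlation less than $\ip{\X}{\Y}$.
\end{enumerate}

These two properties suffice. A missed detection implies $G+\Delta^+/\sqrt E<-a$. The output is correct if $G\ge-a$, $\Delta<0$ and the event in (B) occurs. For each cluster, consider the conditional probabilities, given that cluster, of
\[
\{G+\Delta^+/\sqrt E<-a\}\qquad\text{and}\qquad\{G\ge-a,\ \Delta<0\}
\]
when one of its messages is sent. These pairs are bounded, independent and identically distributed across clusters. By (A) and Chebyshev's inequality, their averages converge in probability to the integrals in \eqref{eq:prog}. By Markov's inequality, the probability that the event in (B) fails, given the code, is $o_P(1)$. Since \eqref{eq:prog} holds strictly, some realization meets \eqref{eq:req} for every large $n$. Letting $a$ decrease to the claimed coefficient proves the bound.

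\emph{Binary clusters.} The codewords of a cluster share a uniformly random preamble of length $n-n_{\rm c}$. They have independent uniform payloads of length
\[
n_{\rm c}=\big\lfloor(\ln M_0-v\sqrt E)/C(\rho_n)\big\rfloor.
\]
This is possible because $n_{\rm c}/n\to\theta/\theta_{\rm b}\in(0,1)$. Let
\[
\imath(\x;\y)=\sum_j\big(x_jy_j-\ln\cosh(\sqrt{\rho_n}\,y_j)\big),
\]
summed over the payload positions. Within the cluster, differences of $\imath$ equal differences of correlations.

The map $x\mapsto x-\ln\cosh x$ is $2$-Lipschitz, so $\imath_{\rho_n}$ has third absolute central moment $O(\rho_n^{3/2})$. Lyapunov's central limit theorem thus applies, also for $\rho=0$, and gives
\begin{equation}\label{eq:clt}
\Big(G,\ \frac{\imath(\X;\Y)-n_{\rm c}C(\rho_n)}{\sqrt E}\Big)\Rightarrow(G,V)
\end{equation}
with parameters $(\mu_{\rm b},\nu_{\rm b})$. For (A), it remains to show that the largest value of $\imath(\cdot\,;\Y)$ among the $M_0-1$ competitors is $\ln M_0+o_P(\sqrt E)$.

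An independent uniform payload $\tilde\X$ satisfies $\Ex\,e^{\imath(\tilde\X;\y)}=1$. Markov's inequality and the union bound give the upper estimate. For the lower estimate, fix $\eta>0$ and let $I=[\ln M_0-2\eta\sqrt E,\ \ln M_0-\eta\sqrt E]$. Given $\Y$, let $\X'$ have density $e^{\imath(\cdot\,;\Y)}$ with respect to the uniform payload distribution. Then
\begin{equation}\label{eq:count}
M_0\Pr\{\imath(\tilde\X;\Y)\in I\mid\Y\}\ge e^{\eta\sqrt E}\Pr\{\imath(\X';\Y)\in I\mid\Y\}.
\end{equation}
Given $\Y$, the variable $\imath(\X';\Y)$ is a sum of independent terms with the following properties.
\begin{itemize}
\item Each centered term is at most $2\sqrt{\rho_n}\max_j|Y_j|=o_P(\sqrt E)$ in absolute value.
\item The variance is $\sum_j\rho_nY_j^2/\cosh^2(\sqrt{\rho_n}Y_j)=(c+o_P(1))E$ for a constant $c>0$.
\item The mean is $\ln M_0+O_P(\sqrt E)$, because $\imath(\X';\Y)$ has the same unconditional law as $\imath(\X;\Y)$, whose variance is $O(E)$.
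\end{itemize}
By the Berry--Esseen theorem, the probability on the right of \eqref{eq:count} is bounded away from zero in probability. The left side therefore tends to infinity in probability. The competitors are independent given $\Y$, so one of them falls in $I$ with probability tending to one. This proves (A).

A codeword of another cluster is uniform on $\{\pm\sqrt{\rho_n}\}^n$ and independent of $(\X,\Y)$. Let $\imath_n$ be the sum defining $\imath$, taken over all $n$ positions. The event in (B) fails with probability at most
\[
\Pr\{\imath_n(\X;\Y)\le\ln M+\sqrt E\}+e^{-\sqrt E}.
\]
This tends to zero by Chebyshev's inequality, since $nC(\rho_n)-\ln M=(\theta_{\rm b}-\theta+o(1))E/2$ and the variance is $O(E)$.

\emph{Equal-energy clusters.} Put $k=n-1$, and define $P$ by $\frac k2\ln(1+P)=\ln M_0-v\sqrt E$. Then $P\to e^{\theta\rho}-1<\rho$. Draw a uniform unit vector $\mathbf u$ for the cluster. Each codeword is $\sqrt{E-kP}\,\mathbf u$ plus an independent payload that is uniform on the sphere of radius $\sqrt{kP}$ in $\mathbf u^\perp$.

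We use Shannon's estimate \cite{shannon}: a uniform direction in $\R^k$ has cosine at least $c$ with a fixed direction with probability $(1-c^2)^{k/2}e^{O(\ln k)}$, uniformly for $c$ in compact subsets of $(0,1)$. Let $\Y_{\rm c}=\X_{\rm c}+\Z_{\rm c}$ be the projection of $\Y$ onto $\mathbf u^\perp$. The largest cosine $c_{\max}$ between $\Y_{\rm c}$ and a competing payload satisfies $-\frac k2\ln(1-c_{\max}^2)=\ln M_0+O_P(\ln n)$, and hence
\[
c_{\max}^2=\frac{P+2v\sqrt E/k}{1+P}+O_P\Big(\frac{\ln n}n\Big).
\]
We have $\Delta=\sqrt{kP}\,\|\Y_{\rm c}\|c_{\max}-\ip{\X_{\rm c}}{\Y_{\rm c}}$. Expanding $\|\Y_{\rm c}\|$ around $\sqrt{k(1+P)}$ gives
\[
\Delta=v\sqrt E-\frac{\ip{\X_{\rm c}}{\Z_{\rm c}}-\frac P2(\|\Z_{\rm c}\|^2-k)}{1+P}+o_P(\sqrt E).
\]
The fraction, divided by $\sqrt E$, is asymptotically jointly Gaussian with $G$. Its covariance with $G$ and its variance are
\[
\frac{kP}{E(1+P)}\to\mu_{\rm e},\qquad\frac{k(P+P^2/2)}{E(1+P)^2}\to\nu_{\rm e}.
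\]
This proves (A).

A codeword of another cluster has a uniform direction, independent of $(\X,\Y)$. The cosine between $\X$ and $\Y$ tends to $\sqrt{\rho/(1+\rho)}$ in probability. Since $\theta\rho<\ln(1+\rho)$, Shannon's estimate and the union bound give (B).
\end{IEEEproof}

By Lemma~\ref{lem:a}(i), Theorem~\ref{thm:ach} exceeds the code size of \cite[Th.~2]{ocrb} by a factor of at least $e^{c\sqrt E}$ for some $c>0$ and all large $n$. Theorem~\ref{thm:conv} improves on \eqref{eq:meta} by a factor of the same form.

\subsection{Optimality of Decoder-aided Detection}

\begin{thm}\label{thm:exact}
In the regime \eqref{eq:regime}, the largest code size that meets \eqref{eq:req} satisfies $\ln M=E/2-L-a\sqrt E+o(\sqrt E)$, where:
\begin{enumerate}
\item[(a)] $a=a^*(\theta,\theta)$ for binary codes with $\rho=0$;
\item[(b)] $a=Q^{-1}(\epsilon_0)$ for binary codes with $\theta<\theta_{\rm b}$ and $\mu_{\rm e}\le\epsilon_0\le1/2$;
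\item[(c)] $a=a^*(\mu_{\rm e},\nu_{\rm e})$ for equal-energy codes with $\rho>0$ and $\theta\rho<\ln(1+\rho)$.
\end{enumerate}
In each case, the expansion holds both for arbitrary receivers and for DAD.
\end{thm}

\begin{IEEEproof}
Cases (a) and (c) combine Theorems~\ref{thm:conv} and~\ref{thm:ach}. In case (b), Lemma~\ref{lem:a} gives $a^*(\mu_{\rm b},\nu_{\rm b})\le q_0=a^*(\mu_{\rm e},\nu_{\rm e})$, so the two bounds again meet.
\end{IEEEproof}

Since $\mu_{\rm e}\le\theta$, case (b) covers all $\theta<\min\{\epsilon_0,\theta_{\rm b}\}$ whenever $\epsilon_\MD+\epsilon_\IE\le1$.

In case (a), the gain over \cite{ocrb} approaches the entire gap $q_\MD-q_\IE$ as $\theta\to1$. To see this, fix $\delta>0$ and take $v=-q_\IE-\delta$ and $a=q_\IE+2\delta$. Since $G-V\sim\mathcal N(0,1-\theta)$, we have $f_\MD(a,v)\le\Pr\{G-V<-\delta\}\to0$ and $f_{\rm C}(a,v)\to\Phi(q_\IE+\delta)$. Hence $a^*(\theta,\theta)\to q_\IE$.

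\section{Numerical Results}
We evaluate the bounds for the parameters of \cite{ocrb}: $1/(2\sigma^2)=-3\,$dB, $\epsilon_\MD=10^{-4}$ and $\epsilon_\IE=10^{-3}$.

\subsection{Required Blocklength}
Let $\epsilon_\FA=10^{-4}$ and $M=2^{12}$. In Theorem~\ref{thm:length}, take $\epsilon=3\cdot10^{-3}$ and bound $P_{\rm ML}$ by $\epsilon_\IE$. The two terms in \eqref{eq:length} are then $6.174$ and $2.652$, which gives the following comparison.
\begin{center}
\begin{tabular}{lc}
\hline
Result & Blocklength\\
\hline
Converse \cite[Th.~1]{ocrb} & $n\ge55.1$\\
Meta-converse \eqref{eq:meta} & $n\ge72.8$\\
Theorem~\ref{thm:length} & $n\ge77.7$\\
DAD code simulated in \cite{ocrb} & $n=84$\\
\hline
\end{tabular}
\end{center}
Thus no code and receiver can save more than six channel uses over that DAD system.

\subsection{Second-Order Coefficient}
Let $\theta=1/2$, which corresponds to $0.36$ bits per channel use. For binary codes, this point is detection-limited ($\theta_{\rm b}\approx0.67$) but is not covered by Theorem~\ref{thm:exact}. The earlier bounds place the coefficient between $q_\IE=3.09$ and $q_\MD=3.72$.

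Here $r=0.700$. We bound the probability in Lemma~\ref{lem:a}(iv) from below, with $3.6$ in place of $a^*$. The events that $-G$ lies in $(3.6,3.9]$, $(3.9,4.2]$ and $(4.2,4.6]$ have probabilities $1.110\cdot10^{-4}$, $3.47\cdot10^{-5}$ and $1.12\cdot10^{-5}$. Given each of them, the condition on $V$ holds with probability at least $0.69$, $0.58$ and $0.42$, respectively. The total exceeds $\epsilon_\MD$, so $a^*(\mu_{\rm e},\nu_{\rm e})>3.6$. The coefficient therefore lies between $3.60$ and $3.72$. The remainder $o(\sqrt E)$ is not quantified, so this interval is an asymptotic statement only.

\section{Conclusion and Outlook}
In the detection-limited regime with $\epsilon_\MD<\epsilon_\IE$, a code can spend part of its decoding error budget on detection. This improves the DAD bound of \cite{ocrb} in the second-order term. The gain is limited because every code has a Gaussian component in its decoding threshold. The two effects determine the second-order term in the three cases of Theorem~\ref{thm:exact}, and in those cases DAD matches the optimal receiver to second order.

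For binary inputs at other fixed SNRs and rates, we have shown only that the coefficient lies between $a^*(\mu_{\rm e},\nu_{\rm e})$ and $a^*(\mu_{\rm b},\nu_{\rm b})$. Its exact value remains open, as does the behavior at the boundary $\theta=\theta_{\rm b}$.

\end{document}
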